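# CONVEX COST CLOSURE WITH INTEGER SLOPES: NEARLY LINEAR FLOW WORK AND A NEARLY OPTIMAL NUMBER OF ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex cost closure (CCC) problem asks for integers that respect a given order and minimize a sum of convex functions. For $n$ variables, $m$ constraints, and values in a range of length $U$, Hochbaum and Queyranne solved it in $O(mn\log\frac{n^2}{m}+n\log U)$ arithmetic operations. Their first term is tied to particular flow algorithms, and bisection, which can use faster ones, multiplies their cost by $\log U$. We remove this product when the slopes of the functions, given by an oracle, are integers bounded in absolute value by a known $C$. For every fixed $\epsilon>0$ we find an exact optimum with at most $(1+\epsilon)n\lceil\log_2(U+1)\rceil$ oracle calls, $O(n\log U)$ arithmetic operations, and the work of $O(\log(nC))$ maximum flows with short capacities, computed by any algorithm. With a recent near-linear flow algorithm the expected time is $\tilde O((m+n)\log(nC))+O(n\log U)$, and the first term also bounds the bit complexity of the flow work. The number of oracle calls is within a factor $1+\epsilon$ of the deterministic lower bound. The result covers the convex $s$-excess problem with integer penalties at most $C$. The algorithm is not strongly polynomial.

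**Key words.** closure problem, isotonic regression, parametric minimum cut, capacity scaling, oracle complexity, bit complexity

**AMS subject classifications.** 68Q25, 90C25, 90C27, 90C35

## 1. Introduction.

Estimates must often obey an order that noisy data violate. One then looks for the best ordered fit under a convex loss. The more digits the fit is to have, the longer the numbers become, so the dependence of the running time on their length matters as much as its dependence on the number of variables.

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs, and let $f_j$ be a convex function for each $j\in V$. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. We consider

$$
\text{(P)}\qquad \text{Min}\ \sum_{j\in V}f_j(x_j)+\sum_{(i,j)\in A}c_{ij}(x_j-x_i)^+\quad\text{subject to}\quad \ell_j\le x_j\le u_j,\ \ x_j\text{ integer}.
$$

The value $c_{ij}=\infty$ stands for the constraint $x_i\ge x_j$. If every $c_{ij}$ is infinite, (P) is the CCC problem of [14]. In general it is the convex $s$-excess problem [13, 14]. We translate the variables so that $\min_j\ell_j=0$ and put $U=\max_j u_j\ge1$.

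An oracle returns the *slope* $g_j(\lambda)=f_j(\lambda)-f_j(\lambda-1)$ for integer $\ell_j<\lambda\le u_j$. We assume that all slopes and all finite $c_{ij}\ge0$ are integers of absolute value at most a known $C\ge1$. Put

$$
M=m+n,\quad L=\lceil\log_2(U+1)\rceil,\quad B=\lceil\log_2(2MC)\rceil,\quad N=M+B,\quad w=\lceil\log_2N\rceil\le B .
$$

We count two kinds of operations. A *word operation* is a RAM instruction on $O(w)$-bit numbers or on addresses. A *long operation* is an addition, subtraction, comparison, or shift of $O(B+L)$-bit integers. The unit cost model charges one for either kind. The notation $\tilde O$ hides powers of $\log(N+L)$.

Let $\rho\ge w$ be such that an integral maximum flow in a network with $k=O(M)$ arcs and integer capacities $N^{O(1)}$ can be found in $O(k\rho)$ word operations. One can take $\rho=N^{o(1)}$ deterministically [4], and $\rho=w^{O(1)}$ in expectation [20, Theorem 2.1]. Our reduction does not depend on which algorithm is used.

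The main result, Theorem 6.3, solves (P) with at most $(1+\epsilon)nL$ oracle calls and the work shown in the last row below.

| Method | Word operations | Long operations |
|---|---|---|
| Hochbaum and Queyranne [14] | | $O(mn\log\frac{n^2}{m}+nL)$ |
| Bisection with a fast flow algorithm | $O(\rho MBL/w)$ | $O(nL)$ |
| This paper | $O(\rho MB)$ | $O(nL)$ |

With [20], the expected bit complexity is $\tilde O(MB)+O(nL(B+L))$. This is the cost of $\tilde O(M)+O(n\log U)$ additions of the numbers that occur in the problem. In this measure the term $mn\log\frac{n^2}{m}$ of [14] becomes nearly linear, while the term $n\log U$ is kept. For example, if $m=\Theta(n^2)$ and $B$ and $L$ are of order $n$, both earlier bounds are $\tilde O(n^4)$ bit operations and ours is $\tilde O(n^3)$. Faster minimum cuts alone would not give this: even with $O(M)$ arithmetic operations per cut, bisection spends on the order of $MBL$ bit operations.

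The result has two limitations. It needs integer slopes, and so does not replace [14] for exact optimization with arbitrary real values. Also, it gains over bisection only when $L$ exceeds $w$ by more than a constant factor.

Section 2 reviews earlier work, and section 3 collects facts about cuts. Section 4 divides the computation into scaling phases. Section 5 proves the *trimming theorem*, on which the count of oracle calls rests. Section 6 gives the algorithm and its analysis. Section 7 treats special cases, and section 8 concludes.

## 2. Related applications and literature.

Instances of (P) arise in order-restricted estimation [3], in choosing reorder intervals for multistage production [16], and in image restoration with total variation penalties [5, 13].

Picard [18] reduced the binary case to a minimum cut. Hochbaum and Queyranne [14] showed that every level set of a suitable optimum is a minimum cut, and found all these cuts by adapting the parametric method of Gallo, Grigoriadis, and Tarjan [11]. Hochbaum [13] extended this to finite $c_{ij}$. The method needs monotonicity properties of the push-relabel or pseudoflow algorithm. Section 2 of [14] anticipates that a faster closure algorithm would yield a faster CCC algorithm. For integer data, Theorem 6.3 proves this up to a logarithmic factor, relative to a minimum cut computed by scaling (Lemma 3.2).

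Earlier reductions to an arbitrary flow algorithm pay a larger factor. The decomposition algorithm of Fujishige [8] and Groenevelt [12] may need $n$ rounds of cuts. Bisection on the range of values needs $L$ rounds; see [5, 13]. Tarjan et al. [19] treat parametric capacities that all equal the parameter, at the cost of a factor logarithmic in the capacities. The closest general reduction is that of Axiotis et al. [2, Theorem 3.2]. It handles monotone capacity functions given by an oracle, with $O(L\log n)$ times the cost of a maximum flow on full-length capacities.

For a more general problem, Ahuja, Hochbaum, and Orlin [1] obtained the bound $O(mn\log\frac{n^2}{m}\log(nU))$. Chen et al. [6] solve $\ell_p$ isotonic regression to inverse polynomial accuracy in almost linear time. Dadush et al. [7] solve the binary closure problem in strongly polynomial time $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

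We use several known ideas: capacity scaling [9], treating large residual capacities as infinite [17], splitting a problem along a minimum cut [8, 11, 12], and searching many sorted lists by a weighted median of medians [10]. Refining a dual solution by repeated approximate parametric cuts appears in [2].

Combining these ideas directly would repeat a search of depth $L$ at every scale. Nor can a search simply be resumed, because a coarse scale may send a variable far from its optimal value. The new ingredient is a rule for suspending the search of uncertain variables, with a tolerance that grows as their group shrinks. Under this rule almost every oracle call narrows an interval around the true optimum.

## 3. Level sets and minimum cuts.

Put $C_1=MC+1$. Replace each infinite $c_{ij}$ by $C_1$. Set $g_j(\lambda)=-C_1$ for $\lambda\le\ell_j$ and $g_j(\lambda)=C_1$ for $\lambda>u_j$. Write $g_\lambda$ for the vector $(g_j(\lambda))_{j\in V}$, and $y(S)=\sum_{j\in S}y_j$ for any vector $y$.

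Let $\kappa(S)$ be the total capacity of the arcs entering $S$, a submodular function, and let
$$F_\lambda(S)=\kappa(S)+g_\lambda(S).$$
The *level sets* of $x\in\{0,\dots,U\}^V$ are $X_\lambda=\{j:x_j\ge\lambda\}$. The penalized objective equals a constant plus $\sum_{\lambda=1}^UF_\lambda(X_\lambda)$.

Give every arc $e$ a reverse arc $\bar e$, initially of capacity zero. For capacities $r$ and a node vector $y$, define the *value* of $S$ as
$$
\sum_{e\text{ enters }S}r_e+\sum_{j\in S}y_j^++\sum_{j\notin S}y_j^-. \tag{3.1}
$$
This is the capacity of a cut in Picard's network [18]. It has at most $M$ terms, all nonnegative. It differs by a constant from the entering capacity plus $y(S)$.

A *flow* is any vector $0\le\psi\le r$; conservation is not required. Its net outflow at $j$ is $\partial\psi_j$. *Pushing* $\psi$ replaces $r_e$ by $r_e-\psi_e+\psi_{\bar e}$ and $y$ by $y-\partial\psi$. The capacity entering $S$ rises by $\partial\psi(S)$, and $y(S)$ falls by the same amount. Hence pushing changes the values of all sets by the same constant.

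The first lemma restates the threshold theorem of [13, 14].

**Lemma 3.1.** *There is a vector $x^*$ whose level sets $X^*_\lambda$ minimize $F_\lambda$ for all $1\le\lambda\le U$. If* (P) *is feasible, every vector with this property solves* (P).

*Proof.* Let $S$ and $S'$ be the smallest minimizers of $F_\lambda$ and $F_{\lambda'}$, where $\lambda<\lambda'$. Submodularity and $g_\lambda\le g_{\lambda'}$ give
$$F_\lambda(S\cup S')+F_{\lambda'}(S\cap S')\le F_\lambda(S)+F_{\lambda'}(S').$$
So $S\cap S'$ minimizes $F_{\lambda'}$, and $S'\subseteq S$. The smallest minimizers are therefore nested and define $x^*$.

A level set of a feasible vector has value at most $MC<C_1$. If (P) is feasible, no minimizer of $F_\lambda$ can thus have a term $C_1$ in (3.1). A vector with the stated property is then feasible, and it minimizes every summand of the objective. ∎

Fix such an $x^*$ for the analysis.

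**Lemma 3.2.** *In a network with $k=O(M)$ arcs and integer capacities below $2^{qw}$, a maximum flow and a minimum cut can be found in $O(\rho kq)$ word operations.*

*Proof.* Reveal the capacities $w$ bits at a time, as in [9]. At the start of a stage, the previous minimum cut has residual capacity less than $P'=k2^w$. Capping residual capacities at $P'$ therefore preserves the maximum flow value, and one call to the flow algorithm completes the stage.

A stage lowers a residual capacity by at most $P'$, and the next stage multiplies it by at least 2. So a residual capacity that starts a stage at $2P'$ or more starts every later stage at $2P'$ or more. We record only this fact about it. All other residual capacities fit in $O(1)$ words. At the end, the $q$ stage flows on each arc are added in one pass with carries. ∎

## 4. Scaling phases.

Fix $0<\epsilon\le1$; constants in $O(\cdot)$ may depend on it. Give node $j$ the *weight* $\mu_j=\deg(j)+\lceil M/n\rceil$, where $\deg(j)$ counts incident arcs of $A$. Then $\Omega=\mu(V)\le3M$. Put
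$$
p=1+\lceil312/\epsilon\rceil,\qquad T=pM\Omega^{p+1},\qquad \Gamma=T+M .
$$

Let $\Delta_0$ be the least power of two above $C_1$. Let $B_1=O(B)$ be the least integer with $\Gamma\Delta_0<2^{B_1}$. The algorithm has $R$ phases, with $R$ chosen in section 6. Put
$$
\beta=\lceil B_1/R\rceil,\qquad \Delta_k=2^{-k\beta}\Delta_0,\qquad P=2^{\beta+1}\Gamma .
$$

Each phase pushes one flow, which is used for all $\lambda$ at once. If $z$ is the net outflow of everything pushed so far, the residual slopes are $g_\lambda-z$. The *gap* is the maximum, over $1\le\lambda\le U$, of the minimum value (3.1) for the residual capacities and residual slopes. We maintain:

$$\text{after phase } k \text{ the gap is at most } \Gamma\Delta_k. \tag{4.1}$$

For $k=0$ this holds because the empty set has value at most $nC_1$.

In phase $k$ we measure in units of $\Delta_k$. Let $r$ and $\sigma_\lambda$ be the residual capacities and slopes in these units, and let $\mathrm{val}_\lambda$ be the corresponding value function. By (4.1), $\min\mathrm{val}_\lambda\le2^\beta\Gamma$.

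Round $r$ and $\sigma_\lambda$ toward zero and cap their absolute values at $P$. Call the results $\hat r$ and $h_\lambda$. The vectors $h_\lambda$ are nondecreasing in $\lambda$. We extend them by $h_0=-P\mathbf 1$ and $h_{U+1}=P\mathbf 1$. A component of $h_\lambda$ is computed on demand, with at most one oracle call and $O(1)$ long operations.

Let $\hat\kappa$ and $\widehat{\mathrm{val}}_\lambda$ refer to the rounded data, and put $\hat F_\lambda(S)=\hat\kappa(S)+h_\lambda(S)$. The phase finds $x\in\{0,\dots,U\}^V$, an integral flow $0\le\psi\le\hat r$, and tolerances $\tau\ge0$ with $\tau(V)\le T$, such that

$$
\begin{aligned}
&\psi_e=\hat r_e\text{ and }\psi_{\bar e}=0&&\text{for every arc } e \text{ from } i \text{ to } j\text{ with }x_i<x_j,\\
&h_j(x_j)-\tau_j\le\partial\psi_j\le h_j(x_j+1)+\tau_j&&\text{for every } j\in V .
\end{aligned}\tag{4.2}
$$

It then pushes $\psi$ in the unrounded network.

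**Lemma 4.1.** *Suppose* (4.1) *holds after phase $k-1$.*

(a) *For $0\le\lambda\le U+1$ we have $\hat F_\lambda(X^*_\lambda)\le\min\hat F_\lambda+M$.*

(b) *If $x$ and $\psi$ satisfy* (4.2), *then after the push each level set $X_\lambda$, $1\le\lambda\le U$, has residual value at most $\Gamma$ units. In particular,* (4.1) *holds after phase $k$.*

*Proof.* We always have $\widehat{\mathrm{val}}_\lambda\le\mathrm{val}_\lambda$. If $\widehat{\mathrm{val}}_\lambda(S)<P$, none of its terms is capped, so $\mathrm{val}_\lambda(S)\le\widehat{\mathrm{val}}_\lambda(S)+M$.

(a) For $\lambda=0$ and $\lambda=U+1$, the sets $V$ and $\emptyset$ are exact minimizers. Otherwise $X^*_\lambda$ minimizes $\mathrm{val}_\lambda$. Let $S$ minimize $\widehat{\mathrm{val}}_\lambda$. Its rounded value is at most $2^\beta\Gamma<P$, so
$$\widehat{\mathrm{val}}_\lambda(X^*_\lambda)\le\mathrm{val}_\lambda(X^*_\lambda)\le\mathrm{val}_\lambda(S)\le\widehat{\mathrm{val}}_\lambda(S)+M .$$

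(b) First push $\psi$ in the rounded network. By (4.2), every arc entering $X_\lambda$ gets capacity zero. A node $j\in X_\lambda$ has $h_j(\lambda)\le h_j(x_j)$, and a node $j\notin X_\lambda$ has $h_j(\lambda)\ge h_j(x_j+1)$. In either case its term is at most $\tau_j$. So $X_\lambda$ has value at most $T$ after this push.

Values are nonnegative and all change by the same constant. Hence, before the push,
$$\widehat{\mathrm{val}}_\lambda(X_\lambda)\le\min\widehat{\mathrm{val}}_\lambda+T\le2^\beta\Gamma+T<P .$$
Thus no term of $X_\lambda$ is capped. This gives $r_e\le\hat r_e+1$ on entering arcs, $\sigma_j(\lambda)\le h_j(\lambda)+1$ on $X_\lambda$, and $\sigma_j(\lambda)\ge h_j(\lambda)-1$ outside $X_\lambda$. After the push, each unrounded term therefore exceeds its rounded counterpart by at most one. The total is at most $T+M$. ∎

Since $\Gamma\Delta_R<1$ and $F_\lambda$ is integer valued, the level sets of the last phase minimize $F_\lambda$. By Lemma 3.1, the last $x$ solves (P) whenever (P) is feasible.

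The accumulated flow need not be stored. We keep $z$, and for each arc the integer $\lfloor r_e\rfloor$. A new phase multiplies this integer by $2^\beta$ and adds the next $\beta$ bits of the original capacity. A push lowers it by at most $P$. Once it starts a phase at $2P$ or more, it starts every later phase at $2P$ or more, and we replace it by a flag. Consequently all numbers stored on arcs have $O(\beta+w)$ bits.

## 5. The trimming theorem.

A phase refines an ordered partition of $V$, whose classes we call *parts*. Parts higher in the order receive values at least as large. For a part $K$, let $Z$ be the union of the parts above it, and define
$$\hat\kappa_K(S)=\hat\kappa(Z\cup S)-\hat\kappa(Z)\qquad(S\subseteq K).$$
Refining other parts does not change this function.

Saturate the arcs from lower to higher parts, and put no flow on arcs from higher to lower parts. If $d$ is the resulting net outflow, then
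$$\hat\kappa_K(S)=\hat r(K\setminus S\to S)-d(S), \tag{5.1}$$
where the first term is the capacity from $K\setminus S$ to $S$.

For parts $K_1,\dots,K_q$, listed from the top, and any $S\subseteq V$,
$$\hat\kappa(S)\ge\sum_i\hat\kappa_{K_i}(S\cap K_i). \tag{5.2}$$
To see this, let $Z_i=K_1\cup\dots\cup K_i$. Submodularity applied to $S\cap Z_i$ and $Z_{i-1}$ gives $\hat\kappa(S\cap Z_i)-\hat\kappa(S\cap Z_{i-1})\ge\hat\kappa_{K_i}(S\cap K_i)$, and these inequalities add up to (5.2). Equality holds when $Z_{i-1}\subseteq S\subseteq Z_i$ for some $i$.

Call $K$ *high for* $y$ if $S=K$ minimizes $\hat\kappa_K(S)+y(S)$, and *low for* $y$ if $S=\emptyset$ does. A part stays high when $y$ decreases and stays low when $y$ increases.

To *split $K$ with $y$*, find a minimizer $Y$ by a minimum cut, and replace $K$ by $Y$ above and $K\setminus Y$ below. Empty parts are dropped. The definitions immediately give two facts:

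- $Y$ is high for $y$, and is low for every vector for which $K$ was low.
- $K\setminus Y$ is low for $y$, and is high for every vector for which $K$ was high.

An *open part* is a triple $(K,a,b)$, with $0\le a<b\le U+1$, such that $K$ is high for $h_a$ and low for $h_b$. Its nodes will receive values in $[a,b)$. The phase starts from the open part $(V,0,U+1)$ and uses three operations.

*Divide at $\lambda$,* where $a<\lambda<b$. Split with $h_\lambda$. This gives the open parts $(Y,\lambda,b)$ and $(K\setminus Y,a,\lambda)$.

*Settle,* when $b=a+1$. Give the nodes of $K$ the value $a$ and tolerance zero.

*Trim.* Define
$$\theta_0(s)=pM(\Omega/s)^p,\qquad \theta=\lceil\theta_0(\mu(K))\rceil,\qquad t=\theta\mu .$$
Split $K$ with $h_a+t$, and settle the lower piece at the value $a$. Split the upper piece with $h_b-t$, and settle the new upper piece at the value $b-1$. Each node settled in this way gets tolerance $t_j$. The remaining set $K'$ is high for $h_a+t$ and low for $h_b-t$, so $(K',a,b)$ is open. The trim is *successful* if $\mu(K')\ge(1-1/p)\mu(K)$.

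**Lemma 5.1.** *When all nodes are settled, one feasible flow computation in each part yields a flow $\psi$ satisfying* (4.2).

*Proof.* The assigned values respect the order of the parts. Also $\tau(V)\le\theta_0(1)\Omega=T$.

Each settled part is high for a known vector $y'$ and low for a known vector $y''\ge y'$. The pair $(y',y'')$ is $(h_a,h_{a+1})$, $(h_a,h_a+t)$, or $(h_b-t,h_b)$. In every case $h_j(x_j)-\tau_j\le y'_j\le y''_j\le h_j(x_j+1)+\tau_j$.

Fix the flow between parts as in (5.1). This gives the first line of (4.2). It remains to find, inside each part $K$, a flow whose net outflow lies between $y'-d$ and $y''-d$. By Hoffman's circulation theorem [15], an integral such flow exists if, for every $S\subseteq K$,
$$(y''-d)(S)\ge-\hat r(K\setminus S\to S)\quad\text{and}\quad(y'-d)(K\setminus S)\le\hat r(K\setminus S\to S).$$
By (5.1), these conditions say that $K$ is low for $y''$ and high for $y'$. ∎

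A node $j$ of an open part $(K,a,b)$ is *stray* if $x^*_j\notin[a,b)$. Rounding and earlier trims can both produce strays, and the algorithm cannot identify them. The next theorem bounds their weight.

**Theorem 5.2.** *Let $(K,a,b)$ be the open part left by a successful trim, after any sequence of the above operations. Its strays have weight at most $\eta\,\mu(K)$, where $\eta=24/(p-1)\le\epsilon/13$.*

*Proof.* Follow the splits of this phase that lead from $V$ to $K$. Each split separates one piece from the set containing $K$. These pieces, together with $K$, form an ordered partition of $V$.

A piece above $K$ is high for $h_\lambda-t$ with some $\lambda\ge b$. A piece below $K$ is low for $h_\lambda+t$ with some $\lambda\le a$. Here $t=0$ if the piece came from a division, and otherwise $t$ is the vector of the trim that produced it. Let $E$ be the sum of $t(K_i)$ over all these pieces $K_i$, and let $Z$ be the union of the pieces above $K$.

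Take $\lambda\in\{a,b\}$. By monotonicity, the upper pieces are high for $h_\lambda-t$ and the lower pieces are low for $h_\lambda+t$. Hence (5.2) gives, for every $S\subseteq V$,
$$\hat F_\lambda(S)\ge\hat F_\lambda(Z)+\hat\kappa_K(S\cap K)+h_\lambda(S\cap K)-E .$$
Let $\theta$ belong to the last trim. Since $K$ is low for $h_b-\theta\mu$ and high for $h_a+\theta\mu$,
$$
\begin{aligned}
\hat F_b(S)&\ge\hat F_b(Z)+\theta\mu(S\cap K)-E,\\
\hat F_a(S)&\ge\hat F_a(Z\cup K)+\theta\mu(K\setminus S)-E .
\end{aligned}
$$
Put $S=X^*_b$ in the first inequality and $S=X^*_a$ in the second. By Lemma 4.1(a), the strays have total weight at most $2(M+E)/\theta$.

It remains to bound $E$. Let $s=\mu(K)$, and suppose the $i$th trim on the way to $K$ reduces the weight from $s_i$ to $s_i'$. The intervals $[s'_i,s_i]$ have disjoint interiors and lie in $[s,\Omega]$. The function $\theta_0$ is decreasing, and it is at least 1 on this range. Therefore
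$$E=\sum_i\lceil\theta_0(s_i)\rceil(s_i-s'_i)\le2\int_s^\infty\theta_0(v)\,dv=\frac{2s\,\theta_0(s)}{p-1}.$$
Also $M\le\theta_0(s)/p\le s\,\theta_0(s)/(p-1)$. Finally, the last trim was successful, so $\theta\ge(1-1/p)^p\,\theta_0(s)\ge\theta_0(s)/4$. Together these give $2(M+E)/\theta\le24s/(p-1)$. ∎

The tolerances along a chain of trims thus grow by only a polynomial factor, however long the chain is. This is why $\Gamma$ has only $O(w)$ bits.

## 6. The algorithm.

Two further devices are needed. A phase must pass quickly over the thresholds explored by earlier phases. When $L$ is much larger than $B$, it must also take many bisection steps between consecutive cuts.

### 6.1. The procedure.

Each node keeps a sorted list of *marks*, which persists from phase to phase. While the node is in an open part $(K,a,b)$, it also has a *window*. This is a contiguous sublist such that all marks before it are at most $a$ and all marks after it are at least $b$. At the start of a phase the window is the whole list.

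To *clean* a nonempty window, inspect its median entry. If the entry is at most $a$, drop it from the window with all earlier entries. If it is at least $b$, drop it with all later entries. Repeat until the window is empty or its median lies strictly between $a$ and $b$.

For a constant $0<\gamma\le1$, fixed in section 6.3, let
$$
R=\max\Big\{1,\Big\lfloor\frac{\min\{B,\gamma L\}}{w}\Big\rfloor\Big\},\qquad
H=R\,\lceil1+\log_2(nP)\rceil,\qquad
D=\max\Big\{1,\Big\lfloor\frac{\epsilon L}{4H}\Big\rfloor\Big\}.
$$
Since $Rw\le B$ and $R\beta\le B_1+R$, we have $H=O(B)$, with a constant independent of $\gamma$.

**Procedure refine** $(K,a,b)$.

**Step 1.** If $K$ is empty, return. If $b=a+1$, settle $K$ and return.

**Step 2 (locate).** Clean the windows of the nodes of $K$. If some window is nonempty, let $\lambda$ be a weighted median of the medians of the nonempty windows, with the window lengths as weights. In that case divide at $\lambda$, refine both parts, and return.

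**Step 3 (trim).** Trim, and replace $K$ by the remaining set. If the trim was not successful, call **refine** $(K,a,b)$ and return.

**Step 4 (search).** Set $a'=a$ and $b'=b$. Repeat the following $D$ times, stopping early if $b'=a'+1$:

> Let $\lambda=\lfloor(a'+b')/2\rfloor$. If $2h_\lambda(K)\le h_a(K)+h_b(K)$, set $a'=\lambda$. Otherwise set $b'=\lambda$.

**Step 5.** Insert the marks $a,a',b',b$ into the list of every node of $K$. Divide at $b'$ if $b'<b$, and divide the lower part at $a'$ if $a'>a$. This gives a *middle part* on $[a',b')$ and at most two *side parts*. Refine each of them.

**end**

The vectors at the ends of an interval are kept, so only Steps 2 and 4 call the oracle. In Step 5 all windows are empty, and the four marks are inserted at the position of the empty window. The new window is the empty one between the two marks that bound the node's new interval. Thus insertion needs no comparisons, and the node's window stays empty for the rest of the phase.

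Each recursive call has a shorter interval or a smaller set, so the procedure terminates.

**Procedure scaled closure.** For $k=1,\dots,R$, form the rounded data of phase $k$, call **refine** $(V,0,U+1)$, compute $\psi$ by Lemma 5.1, and push it. Output the last $x$.

Correctness follows from Lemmas 4.1 and 5.1. The final partition lists the nodes in order of value. We can therefore check the constraints of (P) with $O(n)$ long operations and $O(M)$ word operations. If one fails, (P) is infeasible.

### 6.2. Counting the searches.

A *search* is one execution of Step 4. Define
$$\nu=L\ \text{ if } D=1,\qquad \nu=L/D+H\ \text{ if } D\ge2 .$$
If $D=1$, then $L<8H/\epsilon$. If $D\ge2$, then $\epsilon L/(8H)\le D\le\epsilon L/(4H)$. In both cases
$$D\nu\le(1+\epsilon/4)L\qquad\text{and}\qquad\nu\le9H/\epsilon . \tag{6.1}$$

**Lemma 6.1.** *Over all phases, a node $j$ takes part in at most $\nu$ searches in which it is not stray.*

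*Proof.* List these searches in order of time. Each has an interval $[a,b)$ that contains $x^*_j$, and no earlier mark of $j$ lies strictly between $a$ and $b$. Hence each interval on the list is contained in one of $[a,a')$, $[a',b')$, $[b',b)$ for the preceding search on the list. The quantity $\phi=\lceil\log_2(b-a)\rceil$ lies in $\{1,\dots,L\}$ and does not increase along the list.

If $D=1$, each of these subintervals has length at most $\lceil(b-a)/2\rceil$. So $\phi$ strictly decreases, and the list has at most $L$ entries.

Now let $D\ge2$. Define the *width* of an open part as $h_b(K)-h_a(K)$. It is at most $2nP$, and it does not increase from a part to its descendants. In a search, $K$ is high for $h_a+t$ and low for $h_b-t$. Comparing $S=K$ with $S=\emptyset$ gives
$$h_a(K)+t(K)\le-\hat\kappa_K(K)\le h_b(K)-t(K),$$
so the width is at least 2. Step 4 maintains
$$2h_{a'}(K)\le h_a(K)+h_b(K)\le2h_{b'}(K),$$
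so each side part has at most half the width of $K$.

Call a search *leading* for $j$ if it is the first search of $j$ in its phase, or if the previous search of $j$ sent it to a side part. The bounds on the width allow at most $1+\log_2(nP)$ leading searches per phase, and so at most $H$ in all.

Consider a search on the list that is not leading. The previous search of $j$ belongs to the same phase and sent $j$ to the middle part. Its interval contains the present one, so it is also on the list. Its middle interval has length at least 2, so it made all $D$ bisection steps. Thus $\phi$ has dropped by at least $D$. This happens at most $L/D$ times. ∎

**Lemma 6.2.** *Summing over all searches in all phases,*
$$\sum\mu(K)\le\frac{\Omega\nu}{1-\eta}\qquad\text{and}\qquad\sum|K|\le(1+\epsilon/4)\,n\nu .$$

*Proof.* Every search follows a successful trim. By Theorem 5.2, nodes that are not stray contribute at least a fraction $1-\eta$ of $\sum\mu(K)$. By Lemma 6.1 they contribute at most $\Omega\nu$. This proves the first bound.

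The strays contribute weight at most $\eta\Omega\nu/(1-\eta)$, and each node weighs at least $M/n$. They therefore contribute at most $3n\nu\eta/(1-\eta)\le\epsilon n\nu/4$ to $\sum|K|$. The other nodes contribute at most $n\nu$. ∎

### 6.3. The complexity.

**Theorem 6.3.** *Fix $0<\epsilon\le1$. Suppose that the slopes and the finite $c_{ij}$ are integers of absolute value at most a known $C$. Then* (P) *can be solved exactly, or found infeasible, with*

- *at most $(1+\epsilon)nL$ oracle calls,*
- *$O(nL)$ long operations, and*
- *$O(\rho MB)$ word operations.*

*The algorithm is deterministic apart from its maximum flow subroutine. If $\rho$ is a bound in expectation, so is the last bound.*

*Proof.* We first bound the locating steps. By Lemma 6.2 and (6.1), the total number of marks is $O(nB)=O(N^2)$, with a constant independent of $\gamma$.

Consider a division in Step 2. The nodes whose median is at least $\lambda$ hold at least half of the total window length. Each of them either leaves the lower part or loses at least half of its window when that part is cleaned. The upper part is symmetric. So each new part, once cleaned, has at most $3/4$ of the total window length.

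A node therefore takes part in at most $c_1w$ such divisions per phase, where $c_1\ge1$ is a constant independent of $\gamma$. There are none in the first phase. Choose $\gamma=\epsilon/(4c_1)$, and put $\Lambda=\min\{B,L\}$. The definition of $R$ and (6.1) give
$$(R-1)w\le\min\{B,\gamma L\},\qquad R\le\Lambda,\qquad Rw\ge\gamma\Lambda/2,\qquad\nu=O(\Lambda). \tag{6.2}$$

*Oracle calls.* Step 2 makes at most $n(R-1)c_1w\le\epsilon nL/4$ calls. Step 4 makes at most $D\sum|K|\le(1+\epsilon/4)^2nL$ calls, by Lemma 6.2 and (6.1). The sum is at most $(1+\epsilon)nL$.

*Long operations.* Each evaluation of a component of $h_\lambda$ costs $O(1)$ long operations, and the count just made applies to evaluations as well. This also pays for the sums in Step 4 and for the linear-time weighted median in Step 2.

An inspection during cleaning either ends the cleaning or halves the window. Hence cleaning costs $O(w)$ comparisons per node in each phase after the first. Updating $z$ costs $O(n)$ long operations per phase. Each phase has at most $n$ unsuccessful trims, since each of them settles a node. By (6.2), the total is $O(nL)$.

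*Word operations.* A split of $K$ is a minimum cut in a network of size $O(\mu(K))$, by (5.1). The vector $d$ is updated by scanning the arcs inside $K$. The flow computation of Lemma 5.1 in a settled part $K$ is also a maximum flow problem of size $O(\mu(K))$. We sum $\mu(K)$ over all these computations.

- Step 2 contributes $O(\Omega(R-1)w)$.
- An unsuccessful trim settles more than a fraction $1/p$ of the weight. These trims contribute $O(p\Omega R)$.
- Successful trims and Step 5 contribute $O(\Omega\nu)$, by Lemma 6.2.
- Lemma 5.1 contributes $\Omega R$.

By (6.2), the sum is $O(M\Lambda)$.

All capacities in these networks have $O(\beta+w)$ bits. By (6.2), $\beta=O(B/R)=O(wB/\Lambda)$, so each capacity occupies $O(B/\Lambda)$ words. Lemma 3.2 bounds the flow work by
$$O\big(\rho\cdot M\Lambda\cdot B/\Lambda\big)=O(\rho MB).$$
Maintaining the numbers on the arcs, as described in section 4, costs $O(MR\cdot B/\Lambda)=O(MB)$.

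Finally, store each list of marks as a balanced tree of pointers with subtree sizes. There are $O(n\Lambda)$ insertions and accesses by rank, each costing $O(w)$ word operations. Since $w\le\rho$, this is within the bound. ∎

The coefficient of $nL$ cannot be lowered below 1 for deterministic algorithms. Take no arcs, give every variable the range $[0,U]$, and let $f_j(x)=|x-v_j|$ for an unknown integer $v_j$. A call only compares $v_j$ with a threshold. An adversary who always keeps the larger half of the candidates forces $L$ calls for each node.

## 7. Special cases.

### 7.1. Variables with different ranges.

The second term can be made to depend on the individual ranges. Let $L_j=\lceil\log_2(u_j-\ell_j+1)\rceil$.

**Corollary 7.1.** *Under the assumptions of Theorem* 6.3, *problem* (P) *can be solved with $(1+\epsilon)\sum_jL_j+O(n\log n)$ oracle calls, $O(\sum_jL_j+n\log n)$ long operations, and $O(\rho MB)$ word operations.*

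*Proof.* Sort the $2n$ thresholds $\ell_j$ and $u_j+1$. Apply the division operation of section 5 to the unrounded data $\kappa$ and $g_\lambda$. Always divide at the median of the thresholds lying strictly inside the current interval. After $O(\log n)$ rounds, no such threshold lies strictly inside the interval of any part. By Lemma 3.2, each round costs $O(\rho MB/w)$ word operations.

For each part $(K,a,b)$, consider the instance on $K$ with range $[a,b-1]$, the arcs inside $K$, and slopes $g_j(\lambda)-d_j$. Its data have $O(B)$ bits. Take optimal solutions of these instances and combine them. By Lemma 3.1, the level sets of each such solution are minimum cuts in its own instance.

For any $\lambda$, the parts with $a\ge\lambda$ are high for $g_\lambda$, and those with $b\le\lambda$ are low for $g_\lambda$. By (5.2) and its equality case, every level set of the combined vector minimizes $F_\lambda$.

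For $j\in K$, the range $[a,b-1]$ is either contained in $[\ell_j,u_j]$ or disjoint from it. If it is ever disjoint, (P) is infeasible by Lemma 3.1. Otherwise $\lceil\log_2(b-a)\rceil\le L_j$ for every $j\in K$. Apply Theorem 6.3 to each part with $b-a\ge2$, and add the bounds. ∎

### 7.2. Monotone parametric minimum cut.

Suppose the capacities of the source arcs of a network are nondecreasing in $\lambda\in\{1,\dots,U\}$, those of the sink arcs are nonincreasing, and all others are constant. Assume that all capacities are integers at most $C$, and that one oracle call returns the two terminal capacities at a node.

Let $g_j(\lambda)$ be the source capacity at $j$ minus its sink capacity. Then $F_\lambda(S)$ differs by a constant from the capacity of the cut with sink side $S$. Theorem 6.3 therefore finds nested minimum cuts for all $U$ parameter values, within the same bounds.

### 7.3. Real slopes.

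Suppose the slopes and the finite $c_{ij}$ are real numbers of absolute value at most $C$, and can be rounded down to multiples of a given $0<\delta\le1$. Rounding preserves convexity and lowers the cost of each feasible level set by between $0$ and $M\delta$. Theorem 6.3, with $C/\delta+1$ in place of $C$, then gives a feasible solution within $MU\delta$ of the optimum. The bound on the number of oracle calls does not depend on $\delta$.

## 8. Conclusions and extensions.

For integer data, the flow work in the convex cost closure problem can be separated from the one-dimensional searches, whichever flow algorithm is used. The flow work is then nearly linear in $MB$. The searches use only a factor $1+\epsilon$ more oracle calls than $n$ independent bisections.

Two questions remain open here. The first is whether the factor $B$ can be removed from the count of arithmetic operations, giving a bound $m^{1+o(1)}+O(n\log U)$ for arbitrary real-valued convex functions. The second is whether trimming extends to constraints of the form $x_i-x_j\ge k_{ij}$. In that setting the level sets no longer decouple, so Theorem 5.2 would need a different proof.
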